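# The Lipschitz Constant of L2 Self-Attention, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified classifiers and invertible residual networks rely on upper bounds for Lipschitz constants, and they lose accuracy or capacity when those bounds are loose. For L2 self-attention on $N$ tokens, Kim, Papamakarios and Mnih proved bounds of order $\log N$ in the $\infty$-norm and $\sqrt N\log N$ in the $2$-norm, and asked whether either can be tightened. We replace both bounds by an asymptotic equality. For almost every choice of multihead weights and every $2\le p\le\infty$, the Lipschitz constant in the $p$-norm is
$$\Gamma_p\,\big(\log N-\log\log N+O(1)\big),$$
where $\Gamma_p$ is an explicit function of the weights and the error is bounded independently of the weights and of $N$. The result extends to causal and sliding-window masks. For $p=\infty$ the mask may be arbitrary, and the error is also independent of the head dimension $d$. We further find the best possible constant in the original $\infty$-norm bound for every odd $N$; its leading coefficient is $2+2/\sqrt d$ in place of $4$. As an application, we give an efficiently computable normaliser for invertible self-attention that is asymptotically within an absolute factor of the best one.

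## 1 Introduction

The Lipschitz constant of a function is the largest factor by which it can stretch a distance. An upper bound on it is often easy to write down, but the bound may be far from the truth. For instance, $\mathrm{diag}(10,0.1)$ and $\mathrm{diag}(0.1,10)$ each have norm $10$, so multiplying norms gives the bound $100$ for their product, which is the identity.

In deep learning such slack has a direct cost. A certified radius of robustness is a margin divided by a Lipschitz bound (Tsuzuku et al., 2018). A residual block is made invertible by dividing its branch by a Lipschitz bound (Behrmann et al., 2019). If the bound is a hundred times too large, then the radius or the branch is a hundred times smaller than it could be.

For self-attention (Vaswani et al., 2017), the basic results are due to Kim, Papamakarios and Mnih (2021). They showed that the dot-product form has no finite Lipschitz constant, introduced *L2 self-attention*, and bounded its Lipschitz constant in the $\infty$-norm and the $2$-norm. Their evidence for tightness was numerical, and they left two questions open. Can the multiplicative constant of the $\infty$-norm bound be reduced (their Section 5.1)? Is the true growth in the $2$-norm logarithmic (their Appendix J)?

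Later work has mostly treated modified scores (Dasoulas et al., 2021), or dot-product attention locally or on bounded inputs (Castin et al., 2024; Yudin et al., 2025). Vuckovic et al. (2020, 2021) studied the Gaussian kernel in the $1$-Wasserstein distance. For $p=2$ and $p=\infty$, the review of Luo et al. (2026) still reports the original bounds for L2 self-attention. In this paper we answer both questions by computing the Lipschitz constant itself. Our contributions are as follows:

- We find the optimal constant in the $\infty$-norm bound of Kim et al., for every head dimension and every odd sequence length.
- For almost all weights and every $2\le p\le\infty$, we determine the Lipschitz constant up to an error that stays bounded as the sequence grows. In particular, the $2$-norm constant is logarithmic for a fixed head dimension.
- We show that this conclusion survives causal and sliding-window masking, whereas the worst growth over all masks in the $2$-norm is $\Theta(\sqrt{N\log N})$.
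- We derive a normaliser for invertible self-attention that can be smaller than the earlier one by a factor of order $d^2$.

## 2 L2 Self-Attention and Its Known Bounds

We begin with the definitions. An input $X\in\mathbb R^{N\times D}$ has rows $x_1,\dots,x_N$. There are $H$ heads of dimension $d=D/H$, with weights $W^{Q,h},W^{V,h}\in\mathbb R^{D\times d}$ and $W^O\in\mathbb R^{D\times D}$. The key weights equal the query weights. Let $W^{O,h}$ be the $h$th block of $d$ rows of $W^O$, and put
$$Q_h=d^{-1/4}(W^{Q,h})^\top,\qquad R_h=Q_hW^{V,h}W^{O,h}.$$
Both are $d\times D$ matrices. We write $|\cdot|$ for the Euclidean norm and $p'$ for the exponent conjugate to $p$.

**Definition 2.1.** A *mask* is a family of sets $M_i\subseteq\{1,\dots,N\}$ with $i\in M_i$. It is an *interval mask* if each $M_i$ consists of consecutive integers. *L2 multihead self-attention* (`L2-MHA`) is the map $F$ with rows
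$$F_i(X)=\sum_{h=1}^H R_h^\top\sum_{j\in M_i}P^h_{ij}\,Q_hx_j,\qquad P^h_{ij}=\frac{\exp(-|Q_h(x_j-x_i)|^2)}{\sum_{k\in M_i}\exp(-|Q_h(x_k-x_i)|^2)}.$$

This is the map of Kim et al., written row by row. Full, causal and sliding-window attention all have interval masks. We denote by $\mathrm{Lip}_p(F)$ the Lipschitz constant for the entrywise $p$-norm. As $F$ is smooth, it equals $\sup_X\|J_F(X)\|_p$, where $J_F$ is the Jacobian.

Throughout, $n=\max_i|M_i|\ge2$, so that $n=N$ for full and causal attention. With $\phi(x)=xe^{x+1}$, we set
$$\ell=\phi^{-1}(n-1)=\log n-\log\log n+O(1).$$
The known bounds involve two products of operator norms:
$$\Pi_\infty=\|W^{O\top}\|_\infty\,\max_h\big(\|W^{Q,h}\|_\infty\|W^{Q,h\top}\|_\infty\big)\,\max_h\|W^{V,h\top}\|_\infty,$$
$$\Pi_2=d^{-1/2}\,\|W^O\|_2\Big(\sum_h\|W^{Q,h}\|_2^4\,\|W^{V,h}\|_2^2\Big)^{1/2}.$$

**Theorem 2.1** (Kim et al., 2021, Theorem 3.2 and Appendix G). *For every mask,*
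$$\mathrm{Lip}_\infty(F)\le(4\ell+d^{-1/2})\,\Pi_\infty,\qquad \mathrm{Lip}_2(F)\le\sqrt N\,(4\ell+1)\,\Pi_2 .$$

Their statement prints $\|W^{Q,h}\|_2^2$ in $\Pi_2$. The fourth power is what their proof gives, and is forced by scaling.

Like Kim et al., we read the Jacobian as a covariance. Fix a row $i$, a test vector $u\in\mathbb R^D$ and a perturbation $V$ with rows $v_j$. For a given head $h$, write
$$a=R_hu,\quad b_j=Q_hv_j,\quad c_j=b_i-b_j,\quad z_j=Q_h(x_j-x_i),\quad r_j=|z_j|^2,$$
$$\alpha_j=\langle a,z_j\rangle,\qquad \beta_j=\langle c_j,z_j\rangle .$$
The symbols $\mathbb E$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to an index $j\in M_i$ drawn with probability $P_{ij}=P^h_{ij}$. The logit $-r_j$ has derivative $2\beta_j$ in the direction $V$, so $P_{ij}$ has derivative $2P_{ij}(\beta_j-\mathbb E\beta)$. Hence
$$\langle u,(J_FV)_i\rangle=\sum_h\Delta_h,\qquad \Delta_h=\mathbb E\langle a,b_j\rangle+2\,\mathrm{Cov}(\alpha_j,\beta_j).\tag{1}$$

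Finally, define $\gamma(a,b)=\langle a,b\rangle+|a||b|$. We will use four elementary facts, the second of which is from Lemma F.2 of Kim et al.

**Lemma 2.1.**

1. *$P_{ij}=P_{ii}e^{-r_j}$, and $e^{-r}(Gr-s)\le Ge^{-1-s/G}$ for all $G>0$ and real $r,s$.*
2. *$\mathbb E r_j\le\ell$.*
3. *$\phi^{-1}(cx)\le\phi^{-1}(x)+\log c$ for $c\ge1$ and $x\ge0$.*
4. *$\gamma(a,b)=\max_{|y|\le1}2\langle a,y\rangle\langle b,y\rangle$. The maximum is attained at a unit vector if $\gamma(a,b)>0$, and at $0$ otherwise.*

*Proof.* For (1), use $r_i=0$ and maximise over $r$. It follows that $\mathbb E(r_j-\ell)\le P_{ii}(-\ell+(n-1)e^{-1-\ell})=0$, which is (2). Part (3) follows from $\phi(t+\log c)\ge c\phi(t)$. For (4) we may take $|a|=|b|=1$. Then $2\langle a,y\rangle\langle b,y\rangle\le\frac12\langle a+b,y\rangle^2\le1+\langle a,b\rangle$, with equality at $y=(a+b)/|a+b|$ when $a+b\ne0$. ∎

In lower bounds we sometimes *discard* a token $j$ from a head, by letting $|z_j|\to\infty$. Its contribution to the moments in (1) is $O((1+r_j)e^{-r_j})$, so in the limit it is absent from that head.

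## 3 Sharp Lipschitz Constants of L2 Self-Attention

### 3.1 The coefficient 4 is optimal *only* for one-dimensional heads

We first keep the weight factor $\Pi_\infty$ and find the smallest number that can stand in front of it.

**Theorem 3.1.** *For all weights and every mask, $\mathrm{Lip}_\infty(F)\le c(n,d)\,\Pi_\infty$, where*
$$c(n,d)=\Big(2+\frac2{\sqrt d}\Big)\,\phi^{-1}\Big((n-1)\,e^{-1/(1+\sqrt d)}\Big)+\frac1{\sqrt d}.$$
*If $n$ is odd, equality holds when $[W^{Q,1},\dots,W^{Q,H}]$, $[W^{V,1},\dots,W^{V,H}]$ and $W^O$ are identity matrices.*

*Summary of Proof.* We bound the covariance in (1) by the second moment of one linear combination of $\alpha_j$ and $\beta_j$. Each token can then be optimised separately, and two symmetric clusters attain the result.

*Proof.* Fix a head, and suppose first that $\|a\|_1\le1$ and $\|b_j\|_\infty\le1$ for all $j$. Put $\tau=2\sqrt d$, $G=\tau+2$ and $\lambda=\phi^{-1}((n-1)e^{-2/G})$. We claim that
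$$\Delta_h\le1+G\lambda=\sqrt d\;c(n,d).\tag{2}$$

Let $s_j=1-\langle a,b_j\rangle\in[0,2]$. Since $|a|\le1$, $|c_j|\le\tau$ and $\langle a,c_j\rangle\le s_j$, we have $|\tau a+c_j|^2\le2\tau(\tau+s_j)$. Therefore
$$2\,\mathrm{Cov}(\alpha_j,\beta_j)\le\frac{\mathbb E(\tau\alpha_j+\beta_j)^2}{2\tau}\le\mathbb E\big[(\tau+s_j)r_j\big].$$
By Lemma 2.1(1),
$$\Delta_h-1-G\lambda\le\mathbb E\big[(\tau+s_j)r_j-s_j-G\lambda\big]\le P_{ii}\Big[-G\lambda+\sum_{j\in M_i\setminus\{i\}}(\tau+s_j)\exp\Big(-1-\frac{s_j+G\lambda}{\tau+s_j}\Big)\Big].$$
The logarithmic derivative of a summand with respect to $s_j$ is $(s_j+G\lambda)/(\tau+s_j)^2>0$. So each summand is at most its value at $s_j=2$, namely $Ge^{-1-\lambda-2/G}=G\lambda/(n-1)$. This proves (2).

Now let $\|u\|_1\le1$ and $\|v_j\|_\infty\le1$. Then
$$\|a\|_1\le d^{-1/4}\|W^{Q,h}\|_\infty\|W^{V,h\top}\|_\infty\|W^{O,h}u\|_1,\qquad \|b_j\|_\infty\le d^{-1/4}\|W^{Q,h\top}\|_\infty .$$
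Also $\sum_h\|W^{O,h}u\|_1=\|W^Ou\|_1\le\|W^{O\top}\|_\infty$. As $\Delta_h$ is bilinear in $a$ and $(b_j)_j$, rescaling (2) and summing over the heads gives the upper bound.

For the identity weights, $\Pi_\infty=1$. Choose a row with $|M_i|=n$, let $u$ be the first basis vector, and take $v_i=\mathbf 1$ and $v_j=-\mathbf 1$ for $j\ne i$. Only the first head contributes. After removing an overall factor $d^{-1/2}$, the vector $a$ is the first basis vector of $\mathbb R^d$, and $c_j=2\cdot\mathbf 1$ for $j\ne i$. Thus $\gamma(a,c_j)=G$.

Let $y$ be the unit vector from Lemma 2.1(4), and let $r=1+\lambda+2/G$. Place $(n-1)/2$ tokens at each of $z_j=\pm\sqrt r\,y$. Then $(n-1)e^{-r}=\lambda$, so $1-P_{ii}=\lambda/(1+\lambda)$, and
$$\Delta_1=1+(1-P_{ii})(Gr-2)=1+G\lambda.\qquad∎$$

For even $n$, discarding one token shows that the optimal constant lies between $c(n-1,d)$ and $c(n,d)$, which differ by $O(1/n)$.

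The case $D=H=1$ with unit weights is the one that Kim et al. examined numerically. For odd $N$, its Lipschitz constant is exactly $1+4\phi^{-1}((N-1)/\sqrt e)$. Their bound exceeds this by an amount that tends to $2$.

### 3.2 The Lipschitz constant at given weights

Theorem 3.1 is sharp for some weights, but for others no product of norms is close to the truth. We now identify the correct dependence on the weights. For $p<\infty$, define
$$\Gamma_p=\max_{\|u\|_{p'}\le1,\ \|v\|_p\le1}\ \sum_h\gamma(R_hu,Q_hv).$$
For $p=\infty$, define
$$\Gamma_\infty=\max_{\|u\|_1\le1,\ \|v\|_\infty\le1}\ \sum_h\Psi_h(u,v),$$
$$\Psi_h(u,v)=\frac12\max_{\substack{|y|,|y'|\le1\\ \|w\|_\infty,\|w'\|_\infty\le1}}\langle R_hu,\,y+y'\rangle\,\Big(\langle Q_h(v+w),y\rangle+\langle Q_h(v+w'),y'\rangle\Big).$$
Here $y,y'\in\mathbb R^d$ and $u,v,w,w'\in\mathbb R^D$. These quantities involve neither the sequence length nor the mask.

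We call the weights *generic* if the $D\times D$ matrix $[W^{Q,1},\dots,W^{Q,H}]$ is invertible. The following is our main result.

**Theorem 3.2.** *The upper bounds below hold for all weights, and the lower bounds hold for generic weights.*

*(a) For every mask,*
$$\Gamma_\infty\,(\ell-\log H-5)\ \le\ \mathrm{Lip}_\infty(F)\ \le\ \Gamma_\infty\,(\ell+2).$$
*For a single head, $\Gamma_\infty=2\max_{\|u\|_1\le1,\,\|v\|_\infty\le1}\gamma(R_1u,Q_1v)$.*

*(b) For $2\le p<\infty$ and every interval mask,*
$$\Gamma_p\,(\ell-2)\ \le\ \mathrm{Lip}_p(F)\ \le\ \Gamma_p\,(\ell+C_{d,p}H),$$
*where $C_{d,p}$ depends only on $d$ and $p$.*

*(c) For $1<p<2$, part (b) holds with $C_{d,p}H\sqrt\ell$ in place of $C_{d,p}H$.*

*Proof.* Part (a) is proved in Appendix A, by reducing the attention weights to distributions on two points. Parts (b) and (c) are proved in Appendix B, by controlling the off-diagonal blocks of the Jacobian with a maximal inequality. ∎

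*High-level intuition.* A query attends to itself with unnormalised weight $1$, so a cluster of $n$ tokens can compete with it up to squared distance about $\log n$. The output is most sensitive when the query sits between two such clusters, since a small move transfers attention from one to the other.

In the $\infty$-norm the clusters can be moved too, at no extra cost. This explains the vectors $w,w'$, and the factor $2$ for a single head. For finite $p$, moving a cluster is expensive, and moving one key helps only if many queries attend to it. In a fixed dimension, many queries near one key must be near each other, and then they dilute one another's attention to that key.

Since $\Gamma_2\le2\Pi_2$ (Appendix C), part (b) replaces the factor $\sqrt N(4\ell+1)$ of Theorem 2.1 by $2\ell+O(1)$. For $D=H=1$ with unit weights, it gives
$$\mathrm{Lip}_2(F)=2\log N-2\log\log N+O(1),$$
with or without causal masking. Some assumption on the weights is needed for the lower bounds, because two identical heads with opposite outputs give $F=0$.

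### 3.3 General masks are *not* logarithmic in the 2-norm

The interval assumption cannot be dropped from Theorem 3.2(b). Without it, Theorem 2.1 can still be improved, with constants that do not depend on the dimension.

**Theorem 3.3.** *For all weights and every mask,*
$$\mathrm{Lip}_2(F)\le\Big(2\ell+\sqrt N\,\big(1+2\sqrt{\phi^{-1}(1)\,\ell}\,\big)\Big)\,\Pi_2 .$$
*For $D=H=1$ with unit weights, there are masks for which $\mathrm{Lip}_2(F)=\Omega(\sqrt{N\log N})$.*

*Proof.* See Appendix C. ∎

As $\phi^{-1}(1)\le\ell$, the factor in front of $\Pi_2$ is smaller than that of Theorem 2.1 for every $N\ge2$.

## 4 Application: Invertible Self-Attention

If $L>\mathrm{Lip}_\infty(F)$, then $X\mapsto X+F(X)/L$ is invertible by fixed-point iteration (Behrmann et al., 2019). Kim et al. took their normaliser from Theorem 2.1 and observed a loss of expressiveness. Theorem 3.2 identifies the smallest normaliser that yields a contraction, but $\Gamma_\infty$ is a nonconvex maximum. We now give a tractable substitute.

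Let $\delta_1,\dots,\delta_D$ be the standard basis, and put
$$S=\max_k\sum_h|R_h\delta_k|\;\|Q_h\|_{\infty\to2}.$$

**Corollary 4.1.** *For all weights and masks, $S\le\Gamma_\infty\le4S$ and $\mathrm{Lip}_\infty(F)\le(4\ell+1)S$. Solving $H$ semidefinite programs gives an upper bound on $\mathrm{Lip}_\infty(F)$ that, for generic weights, exceeds it by a factor of at most $4\sqrt{\pi/2}+o(1)$ as $n\to\infty$.*

*Proof.* Let $q_h=\|Q_h\|_{\infty\to2}$. By convexity, $S=\max_{\|u\|_1\le1}\sum_h|R_hu|q_h$. Inequality (3) in Appendix A gives $S\le\Gamma_\infty$, and the definition of $\Psi_h$ gives $\Psi_h\le4|R_hu|q_h$. Applying Cauchy–Schwarz and Lemma 2.1(2) to (1), with $|c_j|\le2q_h$, yields $\Delta_h\le(4\ell+1)|a|q_h$.

For a positive semidefinite matrix $A$, Nesterov (1998) showed that $\max\{\mathrm{tr}(AZ):Z\succeq0,\ Z_{kk}=1\}$ lies between $1$ and $\pi/2$ times $\max_{\|w\|_\infty\le1}w^\top Aw$. Taking $A=Q_h^\top Q_h$ gives a number $\hat S\in[S,\sqrt{\pi/2}\,S]$. Now compare $(4\ell+1)\hat S$ with the lower bound of Theorem 3.2(a). ∎

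The gain can be large. Suppose that $[W^{Q,1},\dots,W^{Q,H}]$, $[W^{V,1},\dots,W^{V,H}]$ and $W^O$ are orthogonal matrices with entries $\pm D^{-1/2}$. Then $\Pi_\infty=dD=d^2H$. On the other hand, $|R_h\delta_k|\le d^{-1/4}\sqrt{d/D}$ and $q_h\le d^{-1/4}\sqrt D$, so $S\le H$.

At the sizes used by Kim et al. ($D=512$, $H=8$, $N=288$), Theorem 2.1 gives a bound above $4.5\times10^5$ for these weights. Corollary 4.1 gives $\mathrm{Lip}_\infty(F)\le118$.

## 5 Conclusion and Discussion

We have determined the Lipschitz constant of `L2-MHA` up to a bounded additive error, for generic weights, all $2\le p\le\infty$ and all interval masks. We have also found the optimal form of the original $\infty$-norm bound, and the worst-case order of the $2$-norm constant over all masks.

The results differ in the lengths at which they are useful. Theorems 3.1 and 3.3 and the upper bounds for $p=\infty$ have small explicit constants at every length. The lower bound in Theorem 3.2(a) is informative once $\ell>\log H+5$. The constant $C_{d,p}$ from our proof is exponential in $d$, so parts (b) and (c) describe long sequences at a fixed head dimension, and are not uniform in $d$.

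We have run no training experiments. Whether the smaller normaliser of Section 4 recovers the expressiveness lost by invertible self-attention remains to be tested.

# Appendix

## A Proof of Theorem 3.2 for $p=\infty$

By (1), $\mathrm{Lip}_\infty(F)$ is the supremum of $\sum_h\Delta_h$ over $X$, $i$, $\|u\|_1\le1$ and $\|v_j\|_\infty\le1$. Let $q_h=\|Q_h\|_{\infty\to2}$.

Taking $y=y'$ and $w=w'$ in the definition of $\Psi_h$, Lemma 2.1(4) gives
$$\Psi_h(u,v)\ge\gamma(R_hu,Q_h(v+w))\ge0\qquad\text{for }\|w\|_\infty\le1.$$
Set $v=0$ and choose the sign of $w$ suitably. Then $\Psi_h(u,0)\ge|R_hu|q_h$ and $\Psi_h(u,0)\ge2\max_w\langle R_hu,Q_hw\rangle$. Hence
$$\sum_h|R_hu|\,q_h\le\Gamma_\infty,\qquad \sum_h\max_{\|w\|_\infty\le1}\langle R_hu,Q_hw\rangle\le\tfrac12\Gamma_\infty.\tag{3}$$

### A.1 Upper bound

The reduction to two atoms in the next proof is a classical device for moment problems (see Hoeffding, 1955).

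**Lemma A.1.** *Let $L=\phi^{-1}(4(n-1))$. In each head, $2\,\mathrm{Cov}(\alpha_j,\beta_j)\le L\,\Psi_h(u,v_i)$.*

*Proof.* Write $\Psi=\Psi_h(u,v_i)$. For all $j,k\in M_i$,
$$(\alpha_j-\alpha_k)(\beta_j-\beta_k)\le2\Psi\max(r_j,r_k),\qquad 2\alpha_j\beta_j\le\Psi r_j.\tag{4}$$
For the first inequality, take $w=-v_j$, $w'=-v_k$ and $(y,y')=(z_j,-z_k)/\sqrt{\max(r_j,r_k)}$ in the definition of $\Psi$. For the second, take $w=w'=-v_j$ and $y=y'=z_j/\sqrt{r_j}$. Each inequality is trivial if the denominator vanishes.

Define $\omega_i=0$, and $\omega_j=L+4(r_j-L)_+$ for $j\ne i$. Note that $\omega_j\ge r_j$. We claim that every probability vector $\pi$ on $M_i$ satisfies
$$2\,\mathrm{Cov}_\pi(\alpha,\beta)\le\Psi\;\mathbb E_\pi\omega.\tag{5}$$

Fix $\mu$, and consider the polytope of probability vectors with $\mathbb E_\pi\alpha=\mu$. On it, $\mathrm{Cov}_\pi(\alpha,\beta)=\mathbb E_\pi[(\alpha-\mu)\beta]$, so both sides of (5) are linear in $\pi$. It is therefore enough to check the vertices. There are two equality constraints, so a vertex has at most two atoms.

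With one atom the covariance is zero. With masses $\theta$ and $1-\theta$ at $j$ and $k$, the left side of (5) equals $2\theta(1-\theta)(\alpha_j-\alpha_k)(\beta_j-\beta_k)$. There are two cases.

- If one of the indices is $i$, say $k=i$, then $\alpha_k=\beta_k=0$. By (4), the left side is at most $\theta\Psi r_j\le\theta\Psi\omega_j$.
- If neither index is $i$, then by (4) the left side is at most
$$4\theta(1-\theta)\,\Psi\,\big[L+(r_j-L)_++(r_k-L)_+\big]\le\Psi\,\big[\theta\omega_j+(1-\theta)\omega_k\big].$$

This proves (5). We apply it to the attention weights, for which Lemma 2.1(1) gives
$$\mathbb E\,\omega\le L(1-P_{ii})+4P_{ii}(n-1)e^{-1-L}=L.\qquad∎$$

Summing over the heads and using (3) for the first term of $\Delta_h$, we obtain $\mathrm{Lip}_\infty(F)\le\Gamma_\infty(L+\frac12)$. By Lemma 2.1(3), $L+\frac12\le\ell+\log4+\frac12<\ell+2$.

### A.2 Lower bound

If $n-1<2H$, then $\ell\le\phi^{-1}(2)+\log H\le1+\log H$, and there is nothing to prove. Otherwise let
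$$k=\Big\lfloor\frac{n-1}{2H}\Big\rfloor\ge\frac{n-1}{4H},$$
and define $r>0$ by $re^r=k$. Since $\phi(r)=ek$, Lemma 2.1(3) gives $r\ge\ell-\log(4H/e)\ge\ell-\log H-1$.

Let $(u,v)$ attain $\Gamma_\infty$, and let $(y_h,y_h',w_h,w_h')$ attain $\Psi_h(u,v)$. Choose a row with $|M_i|=n$, and set $x_i=0$ and $v_i=v$. For generic weights, the vectors $Q_1x_j,\dots,Q_Hx_j$ can be prescribed independently. We assign to each head $h$ two groups of tokens from $M_i\setminus\{i\}$:

- $\lceil re^{r|y_h|^2}\rceil$ tokens with $Q_hx_j=\sqrt r\,y_h$ and $v_j=-w_h$;
- $\lceil re^{r|y'_h|^2}\rceil$ tokens with $Q_hx_j=-\sqrt r\,y'_h$ and $v_j=-w'_h$.

Each group has at most $k$ tokens, so all $2H$ groups can be disjoint. Unassigned tokens get $v_j=0$. From head $h$ we discard every token other than $i$ and the two groups of that head.

Fix a head and drop the index $h$. Each group has total unnormalised weight in $[r,r+1]$. The attention masses $\pi_0,\pi,\pi'$ of the query and the two groups therefore satisfy $|\pi-\pi'|\le\pi_0\le1/(1+2r)$. It follows that
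$$4\pi\pi'=(1-\pi_0)^2-(\pi-\pi')^2\ge1-2\pi_0,\qquad 2r\pi_0\le1.$$
Put $c=Q(v+w)$ and $c'=Q(v+w')$, both of norm at most $2q$. Writing the covariance as a sum over the three pairs of atoms gives
$$2\,\mathrm{Cov}(\alpha_j,\beta_j)=4\pi\pi'r\,\Psi+2r\pi_0\big(\pi\langle a,y\rangle\langle c,y\rangle+\pi'\langle a,y'\rangle\langle c',y'\rangle\big)\ge(r-1)\Psi-2|a|q .$$
Also $\mathbb E\langle a,b_j\rangle\ge-|a|q$. Summing over the heads and using (3), we conclude that
$$\mathrm{Lip}_\infty(F)\ge(r-4)\,\Gamma_\infty\ge(\ell-\log H-5)\,\Gamma_\infty .$$

### A.3 The formula for a single head

Fix $u$, and put $a=Ru$ and $\kappa=\max_{\|w\|_\infty\le1}\gamma(a,Qw)$. We must show that $\max_v\Psi(u,v)=2\kappa$. The inequality $\Psi(u,v)\ge\gamma(a,2Qv)$ gives one direction.

For the other direction, note that $\kappa\ge|a|q$, so $\kappa=0$ forces $\Psi=0$. Otherwise we rescale $a$ and $Q$ so that $|a|=\kappa=1$. Every $b=Qw$ with $\|w\|_\infty\le1$ then satisfies $|b|+|\langle a,b\rangle|\le1$. If $s$ is the length of the component of $b$ orthogonal to $a$, this says that
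$$s\le1,\qquad|\langle a,b\rangle|\le\tfrac12(1-s^2).$$
Let $s$ and $t$ be these lengths for $Qv$ and $Qw$ respectively. Put $\tau=1+s^2$, which does not depend on $w$. Then
$$|\tau a+Q(v+w)|^2\le\Big(2+\frac{s^2-t^2}2\Big)^2+(s+t)^2=4\tau-(s-t)^2\Big(1-\frac{(s+t)^2}4\Big)\le4\tau .$$
Let $A$ and $B$ be the two factors in the definition of $\Psi$. We have
$$|\tau A+B|=\big|\langle\tau a+Q(v+w),y\rangle+\langle\tau a+Q(v+w'),y'\rangle\big|\le4\sqrt\tau .$$
Hence $\frac12AB\le(\tau A+B)^2/(8\tau)\le2$, which completes the proof of part (a). ∎

## B Proof of Theorem 3.2 for $p<\infty$

In this section $q_h=\|Q_h\|_{p\to2}$ and $\|u\|_{p'}\le1$. Averaging the definition of $\Gamma_p$ over $\pm v$ shows that
$$\sum_h|R_hu||Q_hv|\le\Gamma_p\|v\|_p,\qquad\text{and in particular}\qquad|R_hu|\,q_h\le\Gamma_p.\tag{6}$$

### B.1 A maximal inequality for interval masks

Fix a head and an input, and let $K_{ij}=\exp(-|Q_h(x_j-x_i)|^2)$. Define
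$$B_{ik}=\{j\in M_i:|Q_h(x_j-x_i)|\le k\sqrt d\}\quad(k\ge1),\qquad B_{i0}=\emptyset .$$
For $\xi\in\mathbb R^N$, set
$$(T_k\xi)_i=\frac{\sum_{j\in B_{ik}\setminus B_{i,k-1}}K_{ij}\,\xi_j}{\sum_{j\in B_{ik}}K_{ij}},\qquad T=d\sum_{k\ge1}k^2\,T_k .$$

The proof below combines the partition argument from kernel regression (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980) with the standard proof of the one-dimensional Hardy–Littlewood maximal theorem.

**Lemma B.1.** *For every interval mask and $1<p<\infty$, we have $\|T\|_p\le K$, where $K$ depends only on $d$ and $p$.*

*Proof.* As $T_k$ has nonnegative entries, it suffices to consider $\xi\ge0$. Tile $\mathbb R^d$ by half-open unit cubes. For a cube $U$, let
$$I_U=\{j:Q_hx_j\in U\},\qquad N_U=\{j:\mathrm{dist}(Q_hx_j,U)\le k\sqrt d\}.$$
For $i\in I_U$, the denominator of $(T_k\xi)_i$ is at least $e^{-d}|M_i\cap I_U|$. The numerator is at most $e^{-(k-1)^2d}\sum_{j\in M_i\cap N_U}\xi_j$. So if $(T_k\xi)_i>\lambda>0$, then
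$$|M_i\cap I_U|\le\lambda^{-1}e^{d-(k-1)^2d}\sum_{j\in M_i\cap N_U}\xi_j .$$

Among the intervals $M_i$ belonging to such indices $i\in I_U$, choose a minimal subfamily with the same union. No integer lies in three of its members. The union contains all these indices, because $i\in M_i$. Summing over the subfamily gives
$$\#\{i\in I_U:(T_k\xi)_i>\lambda\}\le2\lambda^{-1}e^{d-(k-1)^2d}\sum_{j\in N_U}\xi_j .$$

For a given $j$, the cubes with $j\in N_U$ lie in a ball of radius $(k+1)\sqrt d$. Its volume is at most $(2\pi e)^{d/2}(k+1)^d\le(5(k+1))^d$. Summing over $U$, we obtain
$$\#\{i:(T_k\xi)_i>\lambda\}\le\frac{A_k}\lambda\|\xi\|_1,\qquad A_k=2\big(5e(k+1)e^{-(k-1)^2}\big)^d .$$

We also have $\|T_k\|_\infty\le1$, so Marcinkiewicz's interpolation argument applies. The entries with $\xi_j\le\lambda/2$ contribute at most $\lambda/2$ to $(T_k\xi)_i$, and therefore
$$\|T_k\xi\|_p^p\le\int_0^\infty p\lambda^{p-1}\,\frac{2A_k}{\lambda}\sum_{j:\,\xi_j>\lambda/2}\xi_j\;d\lambda=2^pp'A_k\|\xi\|_p^p .$$
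We may take $K=2d\sum_kk^2(p'A_k)^{1/p}$, which is finite. ∎

### B.2 The contribution of one head to one row

**Lemma B.2.** *Let $t$ be the $i$th entry of $T$ applied to the vector $(|b_j|)_j$. Then*
$$\Delta_h\le\ell\Big(\langle a,b_i\rangle+|a|\sqrt{|b_i|^2+2t^2/\ell}\Big)+9|a|t .$$

*Proof.* If $t=0$, then $b_j=0$ for all $j\in M_i$. We may thus assume $t>0$, and also $a\neq0$. Let $t_k$ be the $i$th entry of $T_k$ applied to $(|b_j|)_j$, and let $\pi_k=\sum_{j\in B_{ik}}P_{ij}\in(0,1]$. Then
$$\sum_{j\in B_{ik}\setminus B_{i,k-1}}P_{ij}|b_j|=\pi_kt_k,\qquad\text{so that}\qquad\mathbb E|b_j|\le t.\tag{7}$$

Put $\zeta_j=\langle b_j,z_j\rangle$. For $y\in\mathbb R^d$, let $\mu$ and $\sigma$ be the mean and standard deviation of $\langle y,z_j\rangle$. We first show that
$$\big|\mathrm{Cov}(\langle y,z_j\rangle,\zeta_j)\big|\le\big(2|y|+\min(|\mu|,\sigma)\big)\,t.\tag{8}$$
On $B_{ik}$ we have $|\langle y,z_j\rangle-\mu|\le k\sqrt d\,|y|+|\mu|$. Moreover, some $j'\in B_{ik}$ satisfies $|\langle y,z_{j'}\rangle-\mu|\le\sigma/\sqrt{\pi_k}$, and $|z_j-z_{j'}|\le2k\sqrt d$ for all $j\in B_{ik}$. Together these give
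$$\pi_k\,|\langle y,z_j\rangle-\mu|\le2k\sqrt d\,|y|+\min(|\mu|,\sigma)\qquad(j\in B_{ik}).$$
The covariance in (8) equals $\mathbb E[(\langle y,z_j\rangle-\mu)\zeta_j]$, and $|\zeta_j|\le k\sqrt d\,|b_j|$ on $B_{ik}$. By (7), its absolute value is at most
$$\sum_k\big(2k\sqrt d\,|y|+\min(|\mu|,\sigma)\big)\,k\sqrt d\;t_k .$$
This implies (8), since $t=d\sum_kk^2t_k$.

Now let $\tau=\sqrt{|b_i|^2+2t^2/\ell}\,/\,|a|$ and $y_\pm=\tau a\pm b_i$, so that $|y_\pm|\le2\tau|a|$. Let $\mu_\pm$ and $\sigma_\pm$ be the corresponding means and standard deviations. We split $\beta_j=\langle b_i,z_j\rangle-\zeta_j$. For the first part, polarisation and Lemma 2.1(2) give
$$2\,\mathrm{Cov}(\alpha_j,\langle b_i,z_j\rangle)=\frac{\sigma_+^2-\sigma_-^2}{2\tau}\le\frac{\ell|y_+|^2-\mu_+^2-\sigma_-^2}{2\tau}.$$
For the second part, $2a=(y_++y_-)/\tau$, so (8) gives
$$2\,|\mathrm{Cov}(\alpha_j,\zeta_j)|\le8|a|t+\frac{(|\mu_+|+\sigma_-)\,t}\tau .$$
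Add these two bounds and $\mathbb E\langle a,b_j\rangle\le|a|t$. Using $2st-s^2\le t^2$ for $s=|\mu_+|$ and for $s=\sigma_-$, we get
$$\Delta_h\le\frac{\ell\,|\tau a+b_i|^2+2t^2}{2\tau}+9|a|t .$$
For our choice of $\tau$, this is the stated bound. ∎

### B.3 Combining the heads

Expanding the square root in Lemma B.2 by the triangle inequality would cost an error of order $\sqrt\ell$. For $p\ge2$ we avoid this by using the smoothness of the norm. For such $p$ and all $x,y\in\mathbb R^D$ (Ball, Carlen and Lieb, 1994),
$$\tfrac12\big(\|x+y\|_p^2+\|x-y\|_p^2\big)\le\|x\|_p^2+(p-1)\|y\|_p^2.\tag{9}$$

**Lemma B.3.** *Let $2\le p<\infty$, $v\in\mathbb R^D$ and $\epsilon_1,\dots,\epsilon_H\ge0$. Put $s_h=\sqrt{|Q_hv|^2+q_h^2\epsilon_h^2}$. Then*
$$\sum_h\big(\langle R_hu,Q_hv\rangle+|R_hu|\,s_h\big)\le\Gamma_p\Big(\|v\|_p^2+4(p-1)\sum_h\epsilon_h^2\Big)^{1/2}.$$

*Proof.* Choose $w_h$ with $\|w_h\|_p=1$ and $|Q_hw_h|=q_h$. We define independent symmetric random variables $\eta_h$. If $q_h\epsilon_h=0$, let $\eta_h=0$. Otherwise put $\theta_h=q_h^2\epsilon_h^2/s_h^2\le1$, let $\eta_h$ take each of the values $\pm2s_h/q_h$ with probability $\theta_h/2$, and let it be $0$ with the remaining probability. In both cases $\mathbb E_\eta\eta_h^2\le4\epsilon_h^2$.

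Let $\tilde v=v+\sum_h\eta_hw_h$, which has mean $v$. We claim that $\mathbb E_\eta|Q_h\tilde v|\ge s_h$. If $q_h\epsilon_h=0$, this is Jensen's inequality. Otherwise, apply Jensen's inequality conditionally on $\eta_h$, and then $|x+y|+|x-y|\ge2|y|$. This gives
$$\mathbb E_\eta|Q_h\tilde v|\ge(1-\theta_h)|Q_hv|+2\theta_hs_h\ge|Q_hv|+\theta_hs_h=|Q_hv|+s_h-\frac{|Q_hv|^2}{s_h}\ge s_h .$$

The left side of the lemma is therefore at most $\mathbb E_\eta\sum_h\gamma(R_hu,Q_h\tilde v)\le\Gamma_p\,\mathbb E_\eta\|\tilde v\|_p$. Applying (9) once for each $\eta_h$ gives $\mathbb E_\eta\|\tilde v\|_p^2\le\|v\|_p^2+(p-1)\sum_h\mathbb E_\eta\eta_h^2$, and the lemma follows. ∎

We can now prove the upper bounds. Let $V$ have entrywise $p$-norm $1$, and put $\xi_j=\|v_j\|_p$, so that $\|\xi\|_p=1$. Let $t^h=T^h\xi$, where $T^h$ is the operator $T$ of head $h$. Lemma B.1 gives $\|t^h\|_p\le K$. Since $|b_j|\le q_h\xi_j$, the number $t$ in Lemma B.2 is at most $q_ht_i^h$.

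For $p\ge2$, combine Lemma B.2, Lemma B.3 with $\epsilon_h=\sqrt{2/\ell}\;t_i^h$, and (6). Maximising over $u$ gives
$$\|(J_FV)_i\|_p\le\Gamma_p\,\ell\,\Big(\xi_i^2+\frac{8(p-1)}\ell\sum_h(t_i^h)^2\Big)^{1/2}+9\,\Gamma_p\sum_ht_i^h .$$
Take the $p$-norm over $i$, using the triangle inequality for the $(p/2)$-norm under the square root. The result is
$$\|J_FV\|_p\le\Gamma_p\Big(\ell\sqrt{1+8(p-1)HK^2/\ell}+9HK\Big)\le\Gamma_p\Big(\ell+\big(4(p-1)K^2+9K\big)H\Big),$$
which is the upper bound in (b).

For $1<p<2$, Lemma B.2 implies $\Delta_h\le\ell\,\gamma(a,b_i)+(\sqrt{2\ell}+9)|a|t$. With (6), this gives
$$\|(J_FV)_i\|_p\le\Gamma_p\Big(\ell\,\xi_i+(\sqrt{2\ell}+9)\sum_ht_i^h\Big).$$
Hence $\|J_FV\|_p\le\Gamma_p\big(\ell+HK(\sqrt{2\ell}+9)\big)$. As $\ell\ge\phi^{-1}(1)>\frac14$, this is the upper bound in (c).

### B.4 Lower bound

The following argument applies to every mask and every $1\le p<\infty$. If $n=2$, then $\ell<2$ and there is nothing to prove. Otherwise let $k=\lfloor(n-1)/2\rfloor$ and $\lambda=\phi^{-1}(2k)$. By Lemma 2.1(3), $\lambda\ge\ell-\log2$.

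Let $(u,v)$ attain $\Gamma_p$, and let $y_h$ be the maximiser in Lemma 2.1(4) for the pair $(R_hu,Q_hv)$. Choose a row with $|M_i|=n$. Set $x_i=0$, $v_i=v$, and $v_j=0$ for $j\ne i$. By genericity, there is an $x$ with $Q_hx=\sqrt{1+\lambda}\;y_h$ for all $h$. Place $k$ tokens of $M_i$ at $x$ and $k$ at $-x$, and discard any remaining token from all heads.

If $|y_h|=1$, then $2ke^{-1-\lambda}=\lambda$ gives $1-P^h_{ii}=\lambda/(1+\lambda)$. So
$$\Delta_h=P^h_{ii}\,\langle R_hu,Q_hv\rangle+\lambda\,\gamma(R_hu,Q_hv).$$
The same formula holds if $y_h=0$, since then the covariance and $\gamma$ both vanish. Summing over the heads and using (6), we get $\mathrm{Lip}_p(F)\ge(\lambda-1)\Gamma_p\ge(\ell-2)\Gamma_p$. This completes the proof of Theorem 3.2. ∎

For $p=1$, this lower bound shows that the rate $O(\sqrt{D\log N})$, which Kim et al. quote from Vuckovic et al. (2020), cannot hold for $\mathrm{Lip}_1(F)$.

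## C Proof of Theorem 3.3

Let $|u|\le1$ and $q_h=\|Q_h\|_2$. By Cauchy–Schwarz,
$$\sum_h|R_hu|\,q_h\le\sum_h\|Q_h\|_2^2\,\|W^{V,h}\|_2\,|W^{O,h}u|\le\Pi_2 .$$
In particular, $\Gamma_2\le2\Pi_2$.

For $j\ne i$, we have $P_{ij}r_j\le r_je^{-r_j}/(1+e^{-r_j})\le\phi^{-1}(1)$, by Lemma 2.1(2) for two tokens. Split $\beta_j=\langle b_i,z_j\rangle-\langle b_j,z_j\rangle$ in (1) and apply Cauchy–Schwarz to each covariance. This gives
$$\Delta_h\le|a|\Big(\mathbb E|b_j|+2\ell|b_i|+2\sqrt{\ell\;\mathbb E[r_j|b_j|^2]}\Big)\le|a|q_h\Big(2\ell|v_i|+\big(1+2\sqrt{\phi^{-1}(1)\,\ell}\,\big)\|V\|_F\Big).$$
Sum over the heads, maximise over $u$, and take the $2$-norm over the $N$ rows. The upper bound follows.

For the lower bound, take $D=H=1$ with unit weights, and let $k=\lfloor(N-1)/2\rfloor\ge1$. Put token $1$ at $-1$, a group of $k$ tokens at $\sqrt{\log k}$, and $k$ further tokens at $0$. Let each token $i$ of the last kind attend to itself, to token $1$ and to the group. The unnormalised weights are $1$, $e^{-1}$ and $1$ respectively. All other tokens attend only to themselves. By (1),
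$$\frac{\partial F_i}{\partial x_1}=-\frac{1+2\mu}{2e+1},\qquad \mu=\frac{\sqrt{\log k}-e^{-1}}{2+e^{-1}} .$$
The first column of $J_F$ thus has $k$ entries of order $\sqrt{\log k}$, and $\mathrm{Lip}_2(F)=\Omega(\sqrt{N\log N})$. ∎
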